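# ON OPTIMALITY OVER THE HORN-SCHUR POLYTOPE OF A DOUBLE-BRACKET FLOW

Claude

*Autonomous unpublished manuscript*

We study the distance from a diagonal matrix to the symmetric matrices with given spectrum and given diagonal. Computing the least Schatten $p$-distance is strongly NP-hard for every rational $p\ge1$ other than $2$, and for $p=\infty$. In contrast, the greatest distance in the operator norm can be approximated in polynomial time. We apply these results to the partition of the Horn-Schur polytope introduced by Bloch and Iserles.

2020 Mathematics Subject Classification: 15A42, 15A60, 68Q17.

**1. Introduction.** The double-bracket flow of Brockett [2] is the equation
$$Y'=[[N,Y],Y],\qquad N=\operatorname{diag}\lambda,\tag{1.1}$$
in the space $\mathrm{Sym}(n)$ of real symmetric matrices. We write $\sigma(A)$ for the eigenvalues of $A$ in nonincreasing order, $|\cdot|_p$ for the $\ell_p$ norm, and $\|A\|_p=|\sigma(A)|_p$ for the Schatten $p$-norm. The flow conserves $d=\sigma(Y)$. We assume throughout that the $2n$ entries of $d$ and $\lambda$ are distinct.

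Bloch and Iserles [1] proved that the attractive fixed point of (1.1) minimizes $\|Y-N\|_p$ locally on the isospectral orbit. Minimization over the whole orbit is well understood. By Mirsky's inequality [13], the fixed point is a global minimizer in every unitarily invariant norm. For strictly convex norms of this kind, Massey, Rios, and Stojanoff [12] showed that all local minimizers on a unitary orbit are global.

Section 4 of [1] suggests a finer question. The diagonal of $Y(t)$ moves in the *Horn-Schur polytope* $\mathcal H$, the convex hull of the permutations of $d$. By the Schur-Horn theorem [8], every $x\in\mathcal H$ has a nonempty *fibre*
$$\mathcal F(x)=\{Y\in\mathrm{Sym}(n):\sigma(Y)=d,\ \operatorname{diag}Y=x\}.\tag{1.2}$$
What does the position $x$ reveal about the distance to $N$? The best possible bounds are
$$m_p(x)=\min_{Y\in\mathcal F(x)}\|Y-N\|_p,\qquad M_p(x)=\max_{Y\in\mathcal F(x)}\|Y-N\|_p.\tag{1.3}$$
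For the Frobenius norm they coincide: $m_2(x)^2=M_2(x)^2=|d|_2^2+|\lambda|_2^2-2\lambda^\top x$.

For $p=1$ we have $\|Y-N\|_1\ge|\operatorname{tr}(Y-N)|$, with equality exactly when $Y-N$ is semidefinite. The norm can therefore reach its optimal value far from the fixed point. To describe this plateau, Bloch and Iserles give each $x\in\mathcal H$ one of three colours.

(1) *Black*: $Y-N$ is semidefinite for every $Y\in\mathcal F(x)$.

(2) *Light grey*: $Y-N$ is semidefinite for no $Y\in\mathcal F(x)$.

(3) *Dark grey*: neither of the above holds.

They examine the partition numerically for $n=3$.

We ask how far this analysis can be carried for general $n$. In Section 2 we prove that computing $m_p(x)$ is strongly NP-hard for every rational or infinite $p\ne2$. In Section 3 we prove the same for distinguishing the two greys. For $n=16,24,32,\dots$, we also construct a line segment on which the greys alternate at least $2^{n/4}/\sqrt n$ times.

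Black behaves differently. In Section 4 we show that the extreme eigenvalues of $Y-N$ over a fibre are given by a concave maximization. They can thus be approximated in polynomial time. This yields $M_\infty(x)$ and, up to any prescribed tolerance, a test for blackness. Section 5 compares these results with work on Horn's problem.

By the interior of $\mathcal H$ we mean its relative interior. We use without comment Cauchy interlacing, Ky Fan's maximum principle, and the Bauer-Fike and Hoffman-Wielandt theorems [9].

**2. Schatten $p$-norms on a fibre.** We first show that certain products of spheres can be approximated by fibres. We then encode a matching problem in such a product.

An *arrow matrix* is a matrix
$$\begin{bmatrix}a_0&u^\top\\u&\operatorname{diag}a\end{bmatrix}\tag{2.1}$$
of order at least two, and $a$ is its *tail*. The tail interlaces the eigenvalues. Conversely, every list that is strictly interlaced by $a$ is the spectrum of an arrow matrix with tail $a$ [9, Section 4.3].

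An *arrow family* $\mathcal X\subset\mathrm{Sym}(r)$ consists of all block diagonal matrices with blocks (2.1), where $a$, $a_0$, and $|u|_2$ are prescribed for each block. Equivalently, the tail, trace, and Frobenius norm of each block are prescribed. Given also $z\in\mathbb R^r$ and $\beta\ge0$, we put $n=2r$ and define the *model set*
$$\mathcal M=\left\{G=\begin{bmatrix}X&B\\B^\top&\operatorname{diag}z\end{bmatrix}:X\in\mathcal X,\ \|B\|_2^2=\beta\right\}.\tag{2.2}$$
Its members have a common diagonal, which we call $g$.

Assign a *level* $e_k$ to each $k=1,\dots,n-1$ as follows. Let $e_r=4$. For $k<r$, let $e_k=3$ if $k$ is the last index of an arrow block, and $e_k=2$ if it is the first. All other levels are $1$. Put
$$P_k=\Big\{(i,j):i\le k<j,\ \max_{i\le l<j}e_l=e_k\Big\}.$$
These sets cover the positions above the diagonal, and $(k,k+1)$ belongs to $P_k$ alone. If $e_k$ is even, then $P_k$ is the set of positions of $B$ or of one vector $u^\top$, and it meets no other $P_l$. Hence
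$$\mathcal M=\Big\{G\in\mathrm{Sym}(n):\operatorname{diag}G=g,\ \sum_{(i,j)\in P_k}G_{ij}^2=\beta_k\ \text{ for all }k\Big\}\tag{2.3}$$
for suitable $\beta_k\ge0$, which vanish when $e_k$ is odd.

**LEMMA 2.1.** *Suppose that $\|G\|_2\le R$ on $\mathcal M$, where $R\ge1$. Let $0<\varepsilon\le1$, $\eta=\varepsilon^2/(16n^2)$, and $T\ge2\cdot10^4n^4R^3\varepsilon^{-2}$. Put $\gamma_k=T^{e_k}$, $f_k=(\beta_k+\eta)/\gamma_k$, $f_0=f_n=0$, and*
$$\lambda_k=\sum_{l=k}^{n-1}\gamma_l,\qquad d_k=\lambda_k+g_k,\qquad x_k=d_k-f_k+f_{k-1}.\tag{2.4}$$
*Then $x$ is interior to $\mathcal H$, and the Hausdorff distance between $\mathcal F(x)-N$ and $\mathcal M$ in the Frobenius norm is at most $\varepsilon$.*

**PROOF.** Since $0<f_k\le R^2/T$ for $1\le k<n$, we have $|x-d|_2\le\varepsilon/2$, and both $x$ and $d$ are strictly decreasing. Moreover, $\sum_{i\le k}(d_i-x_i)=f_k$, so $x$ is interior.

Let $G\in\mathrm{Sym}(n)$ satisfy $\|G\|_2\le2R$, and fix $k<n$. For complex $t$ with $|t|\le\gamma_k/(8R)$, the eigenvalues of $N+tG$ lie in the discs of radius $\gamma_k/4$ about the $\lambda_i$. Each component of the union of these discs contains as many eigenvalues as centres, and the first $k$ discs do not meet the others. The sum $\psi(t)$ of the eigenvalues in the first $k$ discs is therefore holomorphic, and $|\psi(t)-\psi(0)|\le n^2\gamma_k$. Second-order perturbation theory gives
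$$\psi(t)=\sum_{i\le k}\lambda_i+t\sum_{i\le k}G_{ii}+t^2\sum_{i\le k<j}\frac{G_{ij}^2}{\lambda_i-\lambda_j}+\cdots.\tag{2.5}$$
By Cauchy's estimates, the omitted terms contribute at most $1024n^2R^3/\gamma_k^2$ at $t=1$.

For $i\le k<j$, consider the ratio $\gamma_k/(\lambda_i-\lambda_j)$. It is at most $1/T$ outside $P_k$. On $P_k$ it lies in $[1/n,1]$, and it is within $n/T$ of $1$ if $e_k$ is even. For $(i,j)\in P_k$, let $\pi^k_{ij}$ be this ratio if $e_k$ is odd, and $1$ if $e_k$ is even. Note that $\pi^k_{k,k+1}=1$. Writing
$$s_k(G)=\gamma_k\sum_{i\le k}\big[\sigma_i(N+G)-\lambda_i-G_{ii}\big],$$
we obtain
$$\Big|s_k(G)-\sum_{P_k}\pi^k_{ij}G_{ij}^2\Big|\le\frac{1024n^2R^3+2nR^2}{T}\le\eta.\tag{2.6}$$
A matrix $N+G$ with diagonal $x$ belongs to $\mathcal F(x)$ exactly when $s_k(G)=\beta_k+\eta$ for all $k$.

Suppose first that $N+G\in\mathcal F(x)$. The squares of the off-diagonal entries of $G$ sum to
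$$|d|_2^2-|x|_2^2=\sum_{k<n}f_k(d_k+x_k-d_{k+1}-x_{k+1})\le3\sum_{k<n}(\beta_k+\eta).$$
Since $|g|_2^2+2\sum\beta_k\le R^2$, it follows that
$$\|G\|_2^2\le(|g|_2+\tfrac12)^2+3\sum(\beta_k+\eta)\le4R^2.$$
Thus (2.6) applies, and $0\le\sum_{P_k}\pi^k_{ij}G_{ij}^2-\beta_k\le2\eta$. Set the entries in $P_k$ to zero when $e_k$ is odd, and rescale them to satisfy (2.3) when $e_k$ is even. Done symmetrically, this moves $G$ by at most $(4n^2\eta)^{1/2}=\varepsilon/2$. Replacing the diagonal by $g$ gives a member of $\mathcal M$ within $\varepsilon$ of $G$.

Conversely, let $G\in\mathcal M$ and $\theta\in[0,2\eta]^{n-1}$. Define the symmetric matrix $G^\theta$ by replacing the diagonal by $x-\lambda$ and each $G_{k,k+1}$ by $\pm(G_{k,k+1}^2+\theta_k)^{1/2}$. The sign is that of $G_{k,k+1}$, and is positive if that entry vanishes. Then $\|G^\theta-G\|_2\le\varepsilon$, and (2.6) gives
$$s_k(G^\theta)=\beta_k+\theta_k+\rho_k(\theta),$$
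where $\rho_k$ is continuous and $|\rho_k|\le\eta$. By Brouwer's theorem, the map $\theta\mapsto\eta\mathbf 1-\rho(\theta)$ has a fixed point in the cube. At that point $N+G^\theta\in\mathcal F(x)$. $\square$

Next we choose $z$ and $\beta$ so that a single Schatten norm of $G$ tests the entire spectrum of $X$.

**LEMMA 2.2.** *Fix $p\in[1,\infty]$, $p\ne2$. Let $y\in[0,1]^r$ be nonincreasing and let $0<\delta\le1$. There exist $z\in\mathbb R^r$, $\beta\ge0$, $\nu\in\mathbb R^{2r}$, and $\varepsilon_0\in(0,1]$ such that the following holds for every $X\in\mathrm{Sym}(r)$ with*
$$\operatorname{tr}X=\mathbf 1^\top y,\qquad\|X\|_2=|y|_2,\tag{2.7}$$
*where $G$ denotes the block matrix in (2.2).*

(a) *If $\sigma(X)=y$, then $\sigma(G)=\nu$ for some $B$ with $\|B\|_2^2=\beta$.*

(b) *If $|\sigma(X)-y|_2\ge\delta$, then $\|G\|_p\ge|\nu|_p+\varepsilon_0$ for every $B$ with $\|B\|_2^2=\beta$.*

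*The numbers $|z|_2$, $\beta$, and $1/\varepsilon_0$ are bounded by a polynomial in $r/\delta$ that depends only on $p$.*

**PROOF.** *The case $p>2$.* Take
$$z=-y,\qquad\beta=r-|y|_2^2,\qquad\nu=(1,\dots,1,-1,\dots,-1),\tag{2.8}$$
with $r$ entries of each sign. If $X=U(\operatorname{diag}y)U^\top$ with $U$ orthogonal, then $B=U\operatorname{diag}(\sqrt{1-y_i^2})$ proves (a).

For (b), note that $\operatorname{tr}G=0$ and $\|G\|_2^2=n$. Let $J$ be obtained from $G$ by replacing its nonnegative eigenvalues by $1$ and the others by $-1$. We claim that $\|G-J\|_2\ge\delta/n$.

Otherwise the integer $\operatorname{tr}J$ vanishes, so $J=2VV^\top-I$, where $V$ has $r$ orthonormal columns. The square halves $V_1,V_2$ of $V$ satisfy $V_1^\top V_1+V_2^\top V_2=I$. The diagonal blocks of $J$ therefore satisfy $\sigma(J_{11})=\sigma(-J_{22})$. Hence
$$|\sigma(X)-y|_2\le\|X-J_{11}\|_2+\|\operatorname{diag}y+J_{22}\|_2\le\sqrt2\,\|G-J\|_2<\delta,$$
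which is a contradiction.

For $2<p<\infty$ there is $c_p>0$ such that
$$t^p-1-\tfrac p2(t^2-1)\ge c_p(t-1)^2,\qquad t\ge0.\tag{2.9}$$
Indeed, the left side divided by $(t-1)^2$ is positive for $t\neq1$, tends to $p(p-2)/2$ at $1$, and tends to infinity with $t$. Summing over the singular values of $G$ gives $\|G\|_p^p\ge n+c_p\delta^2/n^2$, which proves (b). For $p=\infty$, use $\|G\|_\infty^4\ge\|G\|_4^4/n$.

*The case $1\le p<2$.* Let $\tau=\lceil Cr^2/\delta^2\rceil$, where $C\ge1$ will depend only on $p$, and let $b=\tau^{\lceil2/(2-p)\rceil}\ge\tau^2$. Take
$$z_i=b+(\tau-1)y_i,\qquad\beta=y^\top z,\qquad\nu=(z+y,0).\tag{2.10}$$
Then $z_i\in[b,2b]$, and $B=U\operatorname{diag}(\sqrt{y_iz_i})$ proves (a).

For (b), put $\xi=\sigma(X)$. Let $\alpha_1\ge\dots\ge\alpha_r$ be the $r$ largest eigenvalues of $G$, and $\omega_1\le\dots\le\omega_r$ the $r$ smallest. We need the following inequality, of the type studied in [15]:
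$$\sum_{i\le k}(\alpha_i+\omega_i)\le\sum_{i\le k}(\xi_i+z_i),\qquad1\le k\le r.\tag{2.11}$$
To prove it, choose $k$-dimensional subspaces $E_1,E_2$ of the two copies of $\mathbb R^r$ such that $E_1\oplus E_2$ contains orthonormal eigenvectors for $\alpha_1,\dots,\alpha_k$. The trace of the compression of $G$ to $E_1\oplus E_2$ lies between the two sides of (2.11).

Put $u_i=\alpha_i-\nu_i$ for $i\le r$. Multiply (2.11) by $y_k-y_{k+1}$, where $y_{r+1}=0$, and sum over $k$. Since $|\xi|_2=|y|_2$, the result is
$$y^\top(u+\omega)\le y^\top(\xi-y)=-\tfrac12|\xi-y|_2^2\le-\tfrac12\delta^2.\tag{2.12}$$

We next bound $u$ and $\omega$, using $\operatorname{tr}G=\mathbf 1^\top\nu$ and $\|G\|_2=|\nu|_2$. Interlacing gives $\alpha_i\ge z_i$, and
$$2b\sum(\alpha_i-z_i)\le\sum(\alpha_i^2-z_i^2)\le|y|_2^2+2y^\top z\le5br.$$
Thus $|u|_1\le4r$. By interlacing again, the positive entries of $\omega$ sum to at most $|\xi|_1\le r$. Since $\mathbf 1^\top\omega=-\mathbf 1^\top u$, we get $|\omega|_1\le6r$. Consequently,
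$$2\sum_{i\le r}\nu_iu_i=-|u|_2^2-|\omega|_2^2=\mathcal O(r^2),\tag{2.13}$$
where here and below the implied constants depend only on $p$.

As $\nu_i=b+\tau y_i$ and $\tau^2\le b$, Taylor's theorem gives
$$\nu_i^{p-1}=b^{p-2}\big[\nu_i-(2-p)\tau y_i+\mathcal O(1)\big],\qquad i\le r.$$
Let $\kappa=p(2-p)\tau b^{p-2}$, so that $0<\kappa\le1/\tau$. By convexity, (2.13), and (2.12),
$$\sum_{i\le r}(\alpha_i^p-\nu_i^p)\ge p\sum_{i\le r}\nu_i^{p-1}u_i=\kappa\big[-y^\top u+\mathcal O(r^2/\tau)\big]\ge\kappa\big[\tfrac12\delta^2-|\omega|_1-\mathcal O(r^2/\tau)\big].$$
Finally, $t^p-\kappa t\ge-\kappa^2$ for all $t\ge0$, because $t^p\ge\min\{t,t^2\}$. Adding $\sum|\omega_i|^p$, we obtain
$$\|G\|_p^p-|\nu|_p^p\ge\kappa\big[\tfrac12\delta^2-r\kappa-\mathcal O(r^2/\tau)\big]\ge\tfrac14\kappa\delta^2\tag{2.14}$$
for sufficiently large $C$. Both $1/\kappa$ and $|\nu|_p$ are polynomially bounded, so (b) follows. $\square$

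A *test* is a triple $(\mathcal X,y,\delta)$ in which $\mathcal X$ is an arrow family of order $r\ge8$ satisfying (2.7), $y$ is nonincreasing, and $0<\delta\le1$. We also require the entries of $y$ and the diagonal entries of the members of $\mathcal X$ to lie in $[1/2,1]$. The test is *positive* if $\sigma(X)=y$ for some $X\in\mathcal X$. It is *negative* if $|\sigma(X)-y|_2\ge\delta$ for all $X\in\mathcal X$.

In *numerical three-dimensional matching*, we are given three lists of $\ell$ positive integers, all smaller than $K$ and with total $\ell K$. The question is whether they can be divided into triples of sum $K$, each containing one number from every list. This problem is NP-complete even when $K$ is polynomially bounded in $\ell$ [6, Problem SP16].

**LEMMA 2.3.** *Every instance of this problem determines an explicit test with $r=9\ell$ and $1/\delta=4\cdot10^5K^2$. The test is positive if a matching exists, and negative otherwise.*

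**PROOF.** Divide the numbers by $K$ and add $11$, $13$, and $19$ to the members of the three lists, respectively. Call the results *weights*. They are multiples of $1/K$ and lie in $(11,12)$, $(13,14)$, and $(19,20)$. A collection of weights with sum $44$ has exactly three members. Their integer parts sum to a number strictly between $41$ and $44$, so they come from different lists. A matching is therefore the same as a partition of the weights into collections of sum $44$.

Let $L=10^4K$ and $\phi(w)=(L^2-w^2/2)^{1/2}$. Let $y$ consist of the numbers $w$, $\phi(w)$, and $-\phi(w)$, for all weights $w$. These three numbers have sum $w$ and sum of squares $2L^2$. Let $\mathcal X$ have $\ell$ blocks of order nine, each with trace $44$, squared Frobenius norm $6L^2$, and tail
$$a=\big(\phi(13),\ \phi(19),\ 20,\ 19,\ 13,\ 0,\ -\phi(19),\ -\phi(13)\big).\tag{2.15}$$
Here $a_0=-8$ and $a_0^2+|a|_2^2<6L^2$, so the family is nonempty. Condition (2.7) holds.

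The nine numbers arising from a matched triple are strictly interlaced by $a$, have sum $44$, and have sum of squares $6L^2$. They are thus the spectrum of an admissible block. Hence a matching gives $X\in\mathcal X$ with $\sigma(X)=y$.

Conversely, suppose that $|\sigma(X)-y|_2<1/(10K)$ for some $X\in\mathcal X$. Then $y$ splits into groups of nine numbers, each with sum within $0.3/K$ of $44$. Since $0\le L-\phi(w)\le200/L$, replacing every $\pm\phi(w)$ by $\pm L$ changes such a sum by at most $0.18/K$. The new sum is a multiple of $1/K$, so it equals $44$. The weights in a group sum to at most $180$, so the terms $\pm L$ must cancel. The weights in every group therefore sum to $44$, and a matching exists.

It remains to apply the map $t\mapsto(t+3L)/(4L)$ to $y$ and to the matrices in $\mathcal X$. $\square$

We now combine the lemmas. Fix a rational or infinite $p\ne2$. Given a matching instance with $K$ polynomially bounded in $\ell$, form the test of Lemma 2.3, and then the model set with $z,\beta$ from Lemma 2.2. Let $1/\varepsilon$ be a polynomially bounded integer such that $\varepsilon\le\varepsilon_0/(8n)$.

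Changing $g$ and the $\beta_k$ of even level moves $\mathcal M$ by at most $|\Delta g|_2+(2\sum|\Delta\beta_k|)^{1/2}$ in Hausdorff distance. We can thus round these numbers to rationals with a polynomially bounded common denominator, while moving $\mathcal M$ by at most $\varepsilon/2$. Now apply Lemma 2.1 with accuracy $\varepsilon/2$ and a polynomially bounded integer $T$. In polynomial time we obtain rational $d,\lambda,x$ for which $\mathcal F(x)-N$ is within $\varepsilon$ of the original $\mathcal M$. The entries of $d$ and $\lambda$ are distinct, because $0<|g_k|<T/2$.

Since $\|A\|_p\le n\|A\|_2$, we have
$$\begin{aligned}m_p(x)&\le|\nu|_p+\tfrac18\varepsilon_0&&\text{if a matching exists,}\\m_p(x)&\ge|\nu|_p+\tfrac78\varepsilon_0&&\text{otherwise.}\end{aligned}\tag{2.16}$$
There are only four levels, so the numbers in (2.4) are polynomially bounded and have a polynomially bounded common denominator. Choose such a denominator that is at least $1/\varepsilon$, and multiply all the data by it. The data become integers, and the gap in (2.16) becomes at least $6$. The threshold $|\nu|_p$ can be approximated in polynomial time from (2.8) or (2.10). This establishes our main lower bound.

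**THEOREM 2.4.** *Let $p\in[1,\infty]$ be rational or infinite, with $p\ne2$. It is NP-hard to compute $m_p(x)$ with absolute error at most $1$. This holds even when $x$ is interior to $\mathcal H$ and $d,\lambda,x$ are integer vectors whose entries are bounded by a polynomial in $n$ that depends only on $p$.*

**3. The two grey regions.** The construction for $p=1$ also controls the colour of $x$.

**LEMMA 3.1.** *Let $\mathcal M$ be obtained from a test by (2.10) with $p=1$. Suppose that $\mathcal F(x)-N$ is within Hausdorff distance $\varepsilon$ of $\mathcal M$, where $0<\varepsilon\le\varepsilon_0/(8n)$. With respect to $\widetilde N=N-2\varepsilon I$, the point $x$ is dark grey if the test is positive, and light grey if it is negative.*

**PROOF.** For $Y\in\mathcal F(x)$, the diagonal of $Y-\widetilde N$ is positive. This matrix is therefore indefinite whenever it has a negative eigenvalue.

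If the test is negative, then $\|G\|_1\ge|\nu|_1+\varepsilon_0=\operatorname{tr}G+\varepsilon_0$ on $\mathcal M$. Hence $\sigma_n(G)\le-\varepsilon_0/(2n)\le-4\varepsilon$, and $\sigma_n(Y-\widetilde N)\le-\varepsilon$ throughout the fibre.

If the test is positive, some $G\in\mathcal M$ has spectrum $\nu\ge0$. Thus $\sigma_n(Y-\widetilde N)\ge\varepsilon$ for some $Y\in\mathcal F(x)$. To see that $x$ is not black, take $G\in\mathcal M$ in which the only nonzero entry of $B$ is $B_{11}=\sqrt\beta$. Let $v$ have the entries $v_1=1$ and $v_{r+1}=-\sqrt\beta/z_1$, and zeros elsewhere. Since $rb/2\le\beta\le rz_1$ and $r\le b\le z_1\le2b$, we have
$$|v|_2^2\le2,\qquad v^\top Gv=X_{11}-\beta/z_1\le1-r/4\le-1.$$
So $\sigma_n(G)\le-1/2$, and $\sigma_n(Y-\widetilde N)\le-\varepsilon$ for some $Y\in\mathcal F(x)$. $\square$

In this construction $0<g_k+2\varepsilon<T$. Once $N$ is replaced by $\widetilde N$, the spectra therefore satisfy
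$$d_1>\lambda_1>d_2>\lambda_2>\dots>d_n>\lambda_n.\tag{3.1}$$
Applying Lemma 3.1 to the instances of Section 2, and scaling as before, gives the following result.

**THEOREM 3.2.** *It is NP-hard to distinguish dark grey from light grey interior points of $\mathcal H$. This holds for polynomially bounded integer data satisfying (3.1), even under the promise that $\max_{Y\in\mathcal F(x)}\sigma_n(Y-N)$ is either at least $1$ or at most $-1$.*

Our next bound is geometric and does not depend on any assumption about complexity classes.

**THEOREM 3.3.** *For every $n\ge16$ divisible by $8$, there exist $d,\lambda$ satisfying (3.1) and a line segment in the interior of $\mathcal H$ that contains $\binom{n/4}{n/8}$ dark grey points, with a light grey point between each consecutive pair.*

**PROOF.** Let $\ell=n/4$ and $c_i=2^{i+1}$ for $1\le i\le\ell$. Let $y$ consist of the $2\ell$ numbers $c_i\pm1$. The set
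$$S=\Big\{\sum_it_ic_i:t\in\{-1,1\}^\ell,\ \sum_it_i=0\Big\}\tag{3.2}$$
has $\binom\ell{\ell/2}$ elements. Let $\mathcal X_s$ have two blocks of order $\ell$, both with tail $(3\cdot2^i)_{i=1}^{\ell-1}$ and trace $\sum c_i$. Their squared Frobenius norms are to be $|c|_2^2+\ell+2s$ and $|c|_2^2+\ell-2s$.

If $s=\sum t_ic_i\in S$, the blocks can have the spectra $c+t$ and $c-t$. Hence $y$ is the spectrum of a member of $\mathcal X_s$. The prescribed values of $|u|_2^2$ are affine in $s$, so $\mathcal X_s$ is nonempty for every $s$ in the convex hull of $S$. It always satisfies (2.7).

Conversely, suppose that $y$ is the spectrum of a member of $\mathcal X_s$. By interlacing, each block takes exactly one number from every pair $c_i\pm1$. The trace and norm of the first block then show that $s\in S$.

Choose one value of $s$ in each gap of $S$. By compactness, for these finitely many values the spectra in $\mathcal X_s$ stay a positive distance from $y$. Apply the increasing affine map that takes $[0,2^{\ell+2}]$ onto $[1/2,1]$. We obtain tests with common $y$ and $\delta$, which are positive on $S$ and negative at the chosen values.

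The corresponding model sets have the same $g$ and $\varepsilon_0$. Apply Lemma 2.1 with $\varepsilon=\varepsilon_0/(8n)$ and with $R$ and $T$ valid on the whole convex hull of $S$. By (2.4), $d$ and $\lambda$ do not depend on $s$, while $x$ is a nonconstant affine function of $s$. Lemma 3.1 gives the colours. $\square$

In these examples, the set of diagonals of matrices on the plateau is not a union of fewer than $\binom{n/4}{n/8}\ge2^{n/4}/\sqrt n$ convex sets.

**4. The black region.** Let
$$\Lambda^+(x)=\max_{Y\in\mathcal F(x)}\sigma_1(Y-N),\qquad\Lambda^-(x)=\min_{Y\in\mathcal F(x)}\sigma_n(Y-N).\tag{4.1}$$
Then $M_\infty=\max\{\Lambda^+,-\Lambda^-\}$. Since $\operatorname{tr}(Y-N)$ is constant, $x$ is black exactly when $\Lambda^+(x)\le0$ or $\Lambda^-(x)\ge0$. Changing the signs of $Y$ and $N$ exchanges $\Lambda^+$ with $-\Lambda^-$, so it suffices to study $\Lambda^+$.

For $q$ in the simplex $\Delta=\{q\in\mathbb R^n:q\ge0,\ \mathbf 1^\top q=1\}$, let $v=\sqrt q$ entrywise, and define
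$$E(c,q)=d^\top\sigma(\operatorname{diag}c+vv^\top),\qquad\Phi(q)=\inf_{c\in\mathbb R^n}\big[E(c,q)-c^\top x\big].\tag{4.2}$$

Let $\mathcal C$ be the compact convex set of symmetric matrices whose spectra are majorized by $d$, and let $\mathcal C(x)$ be its subset with diagonal $x$. Suppose that $Y\in\mathcal C$ and that $W\in\mathrm{Sym}(n)$ has orthonormal eigenvectors $u_j$, ordered as in $\sigma(W)$. The numbers $t_j=u_j^\top Yu_j$ are majorized by $d$, and
$$d^\top\sigma(W)-\operatorname{tr}YW=\sum_{k<n}\big[\sigma_k(W)-\sigma_{k+1}(W)\big]\sum_{j\le k}(d_j-t_j)\ge0.\tag{4.3}$$
Equality holds for $Y=\sum d_ju_ju_j^\top$. Thus $E(c,q)=\max_{Y\in\mathcal C}[v^\top Yv+c^\top\operatorname{diag}Y]$ is convex in $c$, and the minimax theorem gives
$$\Phi(q)=\max_{Y\in\mathcal C(x)}v^\top Yv.\tag{4.4}$$
In particular, $\Phi$ is continuous.

If $x$ is interior, the infimum in (4.2) is attained. Indeed, the expression in brackets is unchanged when a multiple of $\mathbf 1$ is added to $c$, and it is at least $d_n+\max_{x'\in\mathcal H}c^\top(x'-x)$, which is coercive on $\mathbf 1^\perp$.

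Although (4.4) presents $\Phi$ as a maximum, we will show that it is concave. The reason is that the variable $c$ accounts for all the positive directions of the Hessian of $E$. The following lemma was suggested by two facts from the theory of conservation laws. The Hessian of an entropy is diagonal in characteristic directions [11], and for Zakharov's reduction of the Benney equations [16] the characteristics come from the critical points of a rational function. In our setting these critical points are all nonreal. The proof below is direct.

**LEMMA 4.1.** *Let $c_1,\dots,c_k$ be distinct real numbers, let $q_1,\dots,q_k>0$, and let $\zeta_1>\dots>\zeta_k$ be the eigenvalues of $\operatorname{diag}c+\sqrt q\sqrt q^{\,\top}$. For every $a\in\mathbb R^k$, the Hessian of $\sum a_j\zeta_j$ with respect to the $2k$ variables $(c,q)$ has at most $k-1$ positive eigenvalues.*

**PROOF.** The $\zeta_j$ are the roots of $h(z)=1$, where
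$$h(z)=\sum_i\frac{q_i}{z-c_i}.$$
They are simple and strictly interlace the $c_i$. Let $(c,q)$ move along a straight line with velocity $(\dot c,\dot q)$. Dots denote derivatives along this line and primes denote derivatives in $z$. At fixed $z$,
$$\dot h=\sum_i\Big[\frac{\dot q_i}{z-c_i}+\frac{q_i\dot c_i}{(z-c_i)^2}\Big],\qquad\ddot h=-A',\qquad A=\sum_i\Big[\frac{2\dot q_i\dot c_i}{z-c_i}+\frac{q_i\dot c_i^2}{(z-c_i)^2}\Big].$$
Differentiating $h(\zeta_j)=1$ twice gives
$$\ddot\zeta_j=\frac{F'(\zeta_j)}{h'(\zeta_j)},\qquad F=\frac{\dot h^2}{h'}+A.\tag{4.5}$$

Near $c_i$, with $w=z-c_i$,
$$h'=-q_iw^{-2}\big[1+\mathcal O(w^2)\big],\qquad\dot h=w^{-2}\big[q_i\dot c_i+\dot q_iw+\mathcal O(w^2)\big].$$
The principal parts of $\dot h^2/h'$ and $A$ at $c_i$ therefore cancel. Also, $F$ is bounded at infinity. Up to a constant, $F$ is thus the sum of the principal parts of $\dot h^2/h'$ at the zeros of $h'$.

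These zeros are the roots of $\sum_iq_i\prod_{l\ne i}(z-c_l)^2$, a polynomial of degree $2k-2$ that is positive on $\mathbb R$. Counting multiplicity, $k-1$ of them lie in the upper half-plane, and the rest are their conjugates. At a zero of multiplicity $s$, the coefficients of the principal part are quadratic forms in the first $s$ Taylor coefficients of $\dot h$.

It follows from (4.5) that
$$\sum_ja_j\ddot\zeta_j=\operatorname{Re}Q(L_1,\dots,L_{k-1}),\tag{4.6}$$
where the $L_i$ are complex-valued linear functions of $(\dot c,\dot q)$ and $Q$ is a complex quadratic form independent of the velocity. The form $Q$ is a sum of at most $k-1$ squares of linear forms. The real part of each square is a difference of two real squares, and the lemma follows. $\square$

**THEOREM 4.2.** *If $x$ is interior to $\mathcal H$, then $\Phi$ is concave on $\Delta$, and*
$$\Lambda^+(x)=\max_{q\in\Delta}\big[\Phi(q)-\lambda^\top q\big].\tag{4.7}$$

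**PROOF.** *Concavity.* Fix $q\in\Delta$ with positive entries, and let $c$ be a minimizer in (4.2). Let $\bar c_1>\dots>\bar c_k$ be the distinct entries of $c$, taken on the index sets $I_1,\dots,I_k$, and put $\bar q_l=\sum_{i\in I_l}q_i$. We vary $c$ only among vectors that are constant on each $I_l$.

The spectrum of $\operatorname{diag}c+vv^\top$ consists of $|I_l|-1$ copies of each $\bar c_l$, together with the eigenvalues $\zeta_j$ of $\overline W=\operatorname{diag}\bar c+\sqrt{\bar q}\sqrt{\bar q}^{\,\top}$. By strict interlacing, their order is locally constant. Hence, locally,
$$E(c,q)-c^\top x=\sum_{j=1}^ka_j\zeta_j(\bar c,\bar q)+(\text{a linear function of }\bar c),\tag{4.8}$$
where $a_1>\dots>a_k$ is a subsequence of $d$. Let $H$ be the Hessian form of (4.8) in $(\bar c,\bar q)$.

If $\bar u_j$ are orthonormal eigenvectors of $\overline W$, then
$$H(\xi,0)=2\sum_{j<l}\frac{a_j-a_l}{\zeta_j-\zeta_l}\big[\bar u_j^\top(\operatorname{diag}\xi)\bar u_l\big]^2.$$
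This vanishes only if $\operatorname{diag}\xi$ commutes with $\overline W$, which means that $\xi$ is constant. So $H$ is positive definite on the $(k-1)$-dimensional space $V=\{(\xi,0):\mathbf 1^\top\xi=0\}$. By Lemma 4.1, it is negative semidefinite on the $H$-orthogonal complement of $V$.

Let $\dot q$ be a direction in $\Delta$, and let $\chi$ be the corresponding direction for $\bar q$. Choose $\xi$ so that $(\xi,\chi)$ is $H$-orthogonal to $V$. Using $\bar c\pm t\xi$ as trial values in (4.2), we find that
$$\Phi(q+t\dot q)+\Phi(q-t\dot q)-2\Phi(q)\le t^2H(\xi,\chi)+o(t^2),\qquad H(\xi,\chi)\le0.\tag{4.9}$$

Suppose that $\Phi$ were not concave on some segment in the interior of $\Delta$, parametrized by $s$. After subtraction of an affine function and a small positive multiple of $s^2$, it would attain its minimum inside the segment. This contradicts (4.9). Concavity extends to all of $\Delta$ by continuity.

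*The formula.* Let $\mu$ be the right side of (4.7). Conjugation by a diagonal matrix of signs preserves $\mathcal C(x)$ and $N$. By (4.4), $\mu$ is therefore the maximum of $v^\top(Y-N)v$ over all $Y\in\mathcal C(x)$ and all unit vectors $v$. In particular, $\mu\ge\Lambda^+(x)$.

Choose a maximizing pair $Y,v$ with $v\ge0$. Then $(Y-N)v=\mu v$. Let $c$ be a minimizer in (4.2) for $q_i=v_i^2$, and put $W=\operatorname{diag}c+vv^\top$. We have $v^\top Yv=\Phi(q)$, so $Y$ gives equality in (4.3). It thus maximizes $\operatorname{tr}YW$ among its orthogonal conjugates, and $[W,Y]=0$. Entrywise, this says that
$$(c_i-c_j)Y_{ij}=v_iv_j(\lambda_i-\lambda_j).\tag{4.10}$$

Since the $\lambda_i$ are distinct, the $c_i$ are distinct on the support of $v$. The restriction of $W$ to this support therefore has simple spectrum. Take its unit eigenvectors, together with the coordinate vectors outside the support. They form an orthonormal eigenbasis $u_1,\dots,u_n$ of $W$ in which *any two vectors with the same eigenvalue have disjoint supports*.

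In this basis $Y$ is block diagonal, with one block for each eigenspace of $W$. Equality in (4.3) gives $\sum_{j\le k}t_j=\sum_{j\le k}d_j$ whenever $k$ ends a block. Since $t$ is majorized by $d$, the diagonal of each block is majorized by the corresponding entries of $d$. By the Schur-Horn theorem, we can replace each block by a real symmetric block with the same diagonal and with these entries as its eigenvalues. Call the resulting matrix $\widetilde Y$.

Then $\sigma(\widetilde Y)=d$. The difference $\widetilde Y-Y$ is a linear combination of matrices $u_ju_l^\top$ with $u_j$ and $u_l$ disjointly supported, so its diagonal in the standard basis vanishes. Thus $\widetilde Y\in\mathcal F(x)$. Moreover, $\operatorname{tr}\widetilde YW=\operatorname{tr}YW$, and hence $v^\top\widetilde Yv=v^\top Yv$. Therefore $\Lambda^+(x)\ge\mu$. $\square$

**COROLLARY 4.3.** *For rational $d$, $\lambda$, and $x\in\mathcal H$, the numbers $\Lambda^\pm(x)$ and $M_\infty(x)$ can be computed to within $2^{-k}$ in time polynomial in $k$ and the binary length of the input.*

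**PROOF.** If $x$ is on the boundary, then $\sum_{i\in I}x_i=d_1+\dots+d_{|I|}$ for a nonempty proper set $I$, which is found by sorting. Since the $d_i$ are distinct, every $Y\in\mathcal F(x)$ splits along $I$ and its complement, and the fibre is a product of two smaller fibres. Blocks of order one are trivial, so we may assume that $x$ is interior and $n\ge2$.

We use the following consequence of the ellipsoid method [7, Section 4.3]. Given a convex body with a weak membership oracle and explicit inscribed and circumscribed balls, the maximum of a linear function on it can be found to within $2^{-k}$ in oracle-polynomial time.

Let $s>0$ be the least slack in the majorization inequalities for $x$. Among matrices with diagonal $x$, the set $\mathcal C(x)$ contains the Frobenius ball of radius $s/n$ about $\operatorname{diag}x$, and lies in the ball of radius $|d|_2$. Weak membership is decided by approximating eigenvalues. By (4.4), we can thus evaluate $\Phi$ to any required accuracy in polynomial time.

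This gives a weak membership oracle for $\{(q,t):q\in\Delta,\ d_n-1\le t\le\Phi(q)\}$. The set is convex by Theorem 4.2. It contains $\Delta\times[d_n-1,d_n]$ and lies in $\Delta\times[d_n-1,d_1]$. Maximizing $t-\lambda^\top q$ over it gives $\Lambda^+(x)$, and a change of signs gives $\Lambda^-(x)$. $\square$

**5. Conclusions and comparison with Horn's problem.** Two classical problems meet in the fibre (1.2). Given $d$, the possible diagonals of $Y$ form a convex polytope. Given $d$ and $\lambda$, the possible spectra of $Y-N$ also form a convex polytope [5], and the honeycomb model of Knutson and Tao [10] reduces membership in it to a linear program of polynomial size. Our construction shows that imposing the two conditions together destroys this tractability.

**COROLLARY 5.1.** *It is NP-hard to compute $\min_{Y\in\mathcal F(x)}|\sigma(Y-N)-\nu|_\infty$ with absolute error at most $1$. This holds for polynomially bounded integer vectors $d,\lambda,x,\nu$, where $\nu$ has only two distinct entries.*

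**PROOF.** Use the instances of Section 2 with $p=\infty$. Before scaling, the minimum is at most $\varepsilon$ if a matching exists, and at least $\varepsilon_0-\varepsilon$ otherwise. $\square$

Speyer [14] and Cao and Woerdeman [3] interpret Horn's problem as interpolation by a determinantal plane curve. For the curve $\det(zI-N-w(Y-N))=0$, the three spectra prescribe the intersections with three lines, and $x$ prescribes in addition the tangents at the points with $w=0$. Collins and Dykema [4] found a failure of convexity in another extension of Horn's problem, to sums with matrix coefficients. We know of no earlier hardness result for (1.3), nor of an earlier form of Theorem 4.2.

The method also applies to $M_p$ for rational $p\in[1,2)$. In that range, (2.9) holds with the sign of its left side reversed. The choice (2.8) then gives $\max_{\mathcal M}\|G\|_p^p=n$ for a positive test and $\max_{\mathcal M}\|G\|_p^p\le n-c_p\delta^2/n^2$ for a negative one. Computing $M_p(x)$ is therefore NP-hard in the sense of Theorem 2.4.

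Two questions remain open here. We have not determined the complexity of $M_p(x)$ for $2<p<\infty$. Also, Corollary 4.3 tests blackness up to an exponentially small tolerance in $\Lambda^\pm(x)$, and we do not know whether an exact test is possible in polynomial time.
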